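# Attaining the Gold Standard: What Does It Cost to Fully Capture Over-squashing in GNNs?

Claude

*Autonomous unpublished manuscript*

## Abstract

The over-squashing of an edge is measured by a Jacobian norm. Discrete curvature is used in its place because Jacobians appear too expensive, but Chen et al. (2026) showed that the standard curvatures miss over-squashed edges. We ask what a criterion must cost if it is to be both necessary and sufficient. For graph convolutional networks on graphs of maximum degree $d$, we construct a score that exchanges $B$ bits per edge and ranks all edges correctly up to a factor of about $1+d/\sqrt B$ at odd depth and $1+d^2/\sqrt B$ at even depth. **At every sufficiently large fixed depth, this trade-off is optimal up to logarithms.** The lower bound is unconditional and covers hand-designed, sketched and learned scores. We then show that the Jacobians of all $m$ edges can be computed to any fixed relative error in time $\widetilde O(L^2m^{3/2})$ at every depth $L$, and in time $\widetilde O(L^2m^{7/5})$ at odd depth. Direct computation is quadratic on sparse graphs. The exponent $3/2$ is that of triangle-based curvature, and it is optimal for combinatorial algorithms under the Boolean matrix multiplication conjecture.

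## 1 Introduction

A message passing network can use the information at one node only if its output at other nodes is sensitive to that information. The loss of this sensitivity is called over-squashing (Alon & Yahav, 2021). Topping et al. (2022) measured it by the Jacobian between two nodes and linked it to negative discrete curvature, which has since become a common tool for locating bottlenecks.

Chen et al. (2026) compared curvature with the Jacobian edge by edge. They found severely over-squashed edges on which eight popular curvatures are positive. They also proposed a weighted curvature, WAF3, that escapes their examples, and a linear-time MinHash approximation of it. Escaping one family of examples gives no guarantee on other graphs, so their work leaves a basic question:

> *Is there an inexpensive edge score whose low values are necessary and sufficient for over-squashing on every graph?*

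We answer it with matching upper and lower bounds. Put $\alpha=1$ if the depth $L$ is odd and $\alpha=2$ if it is even.

❶ **A lower bound for all detectors (Section 3).** For fixed $L\ge400$, any score computed with $B$ bits per edge confuses edges whose Jacobians differ by a factor $\Omega(d^\alpha/\sqrt B)$. On a designated set of such edges, it does essentially no better than guessing.

❷ **Two inequalities (Section 4).** At every depth, we bound how severely an edge can be squashed relative to its endpoints, and how many severely squashed edges can meet at a node.

❸ **An optimal score (Section 5).** A score built from random probes attains the lower bound up to logarithms. Ranking edges within a constant factor therefore costs $\widetilde\Theta(d^2)$ bits per edge at large odd depth and $\widetilde\Theta(d^4)$ at large even depth.

❹ **A degree-free algorithm (Section 6).** All edge Jacobians can be approximated in time $\widetilde O(L^2m^{3/2})$, or $\widetilde O(L^2m^{7/5})$ at odd depth. Already at depth two, any score that is correct within a constant factor detects triangles.

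Thus the Jacobian itself is available with the same worst-case exponent as the triangle counts underlying AF3 and WAF3.

## 2 Preliminary

**Graphs.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be simple, connected and undirected, with $n\ge2$ nodes and $m$ edges. Write $\mathcal N(v)$ for the neighbors of $v$ and $\mathcal B(v)=\mathcal N(v)\cup\{v\}$. Set

$$\delta_v=d_v+1,\qquad \Delta=\max_v\delta_v,\qquad \nu=\sum_v\delta_v\le\min\{4m,n^2\}.$$

The notation $\widetilde O$ hides polylogarithmic factors in $n$ and $L$.

**Graph convolutional networks.** A GCN (Kipf & Welling, 2017) has layers

$$\mathbf H^{(l+1)}=\mathsf{ReLU}(\widetilde{\mathbf A}\mathbf H^{(l)}\mathbf W^{(l)}),\qquad \widetilde{\mathbf A}=(\mathbf D+\mathbf I)^{-1/2}(\mathbf A+\mathbf I)(\mathbf D+\mathbf I)^{-1/2}.$$

The spectrum of $\widetilde{\mathbf A}$ lies in $[-1,1]$, and $\widetilde{\mathbf A}$ fixes the unit vector $\varphi=(\sqrt{\delta_v/\nu})_v$. The associated random walk has transition matrix $\mathbf P=(\mathbf D+\mathbf I)^{-1}(\mathbf A+\mathbf I)$. A step that stays in place is called a *loop*.

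**Over-squashing.** Write $\mathbf J(u,v)=\partial\mathbf h_v^{(L)}/\partial\mathbf h_u^{(0)}$ and

$$\mu(u,v)=(\widetilde{\mathbf A}^L)_{uv}=\sqrt{\delta_u/\delta_v}\,(\mathbf P^L)_{uv}. \tag{1}$$

Following Xu et al. (2018), Di Giovanni et al. (2023) and Chen et al. (2026), assume that all computation paths have the same activation probability. The expected Jacobian is then $\mu(u,v)$ times a matrix independent of $u$ and $v$. For a linear GCN this factorization holds without any assumption. Hence $\mu$ is the ground truth up to a common factor. Our theorems are statements about $\mu$, and Theorem 9 also treats the actual Jacobians of arbitrary networks.

**Definition 1 (distortion).** A score $S:\mathcal E\to\mathbb R$ has *distortion at most $K$* if

$$S(e)\le S(e')\quad\Longrightarrow\quad\mu(e)\le K\mu(e')\qquad\text{for all }e,e'\in\mathcal E.$$

To interpret this, flag the edges with score below any threshold, and let $\tau$ be the least $\mu$ among unflagged edges. Every edge with $\mu<\tau$ is flagged, and every flagged edge has $\mu\le K\tau$. A low score is thus necessary and sufficient for over-squashing, up to the factor $K$.

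**Definition 2 (detector).** A *detector* is a synchronous randomized algorithm with a processor at each node. Processors have identifiers, know $n,L,\Delta$, share random bits and have unlimited computing power. In each of $R$ rounds they send $b$ bits along each edge in each direction. At the end, one endpoint of each edge outputs its score. The *load* is $B=2Rb$.

Exact AF3 and WAF3 have load $O(\Delta\log n)$, and the MinHash version with $H$ hashes has load $O(H\log n)$. Every finite-precision message passing network that scores edges is also a detector.

**Table 1:** Time to score all edges at fixed depth and accuracy, without logarithmic factors or fast matrix multiplication.

| Score | Time | Distortion |
|---|---|---|
| Direct Jacobian computation | $nm$ | $1$ |
| AF3, WAF3 | $m\min\{\Delta,m^{1/2}\}$ | no guarantee |
| MinHash WAF3 | $Hm$ | no guarantee |
| Theorem 7 | $km$ | $1+2\Delta^\alpha/\sqrt k$ |
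| Theorem 9, even depth | $m\min\{\Delta^4,m^{1/2}\}$ | $1+\varepsilon$ |
| Theorem 9, odd depth | $m\min\{\Delta^2,m^{2/5}\}$ | $1+\varepsilon$ |

All proofs are in Appendix A.

## 3 Detectors of low load fail to capture over-squashing

The following graphs encode $s^2$ bits in the Jacobians of $s^2$ edges. The bits are stored behind a cut of only $2s$ edges.

**Definition 3 (hard graphs).** Fix $L\ge400$, $d\ge64$ and an integer $1\le\lambda\le d^\alpha$. Put $s=\lambda^2$ and $g=\lfloor d/2\rfloor$. A *fan* is a rooted tree with $s$ numbered leaves, all at depth $5$, and at most $g$ children per node. Fans exist because $s\le d^4\le g^5$. A *link* is a path of length $40$ with new interior nodes.

For $\mathbf X\in\{0,1\}^{s\times s}$, the graph $\mathcal G(\mathbf X)$ has the following *pieces*, where $i,j\in[s]$.

- $\mathsf Q_{ij}$ is a single *test edge* $u_{ij}v_{ij}$.
- $\mathsf U_i$ consists of fans $U_i,U_i'$ whose roots are joined by an edge. Likewise, $\mathsf V_j$ consists of fans $V_j,V_j'$ with joined roots.
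- $\mathsf C_i$ consists of a complete bipartite graph $K_{g,g}$, called a *trap*, and fans $U_i'',V_i''$ rooted at distinct trap nodes $x_i,y_i$. These two nodes are on the same side if $L$ is even and on opposite sides if $L$ is odd.

Add links

- from $u_{ij}$ to leaf $j$ of $U_i$, and from $v_{ij}$ to leaf $i$ of $V_j$;
- from leaf $k$ of $U_i'$ to leaf $k$ of $U_i''$, for $k\le\lambda$;
- from leaf $i$ of $V_j'$ to leaf $j$ of $V_i''$, whenever $X_{ij}=1$.

Finally, raise the degree of every node constructed so far to $d$ by attaching trees of depth $L+1$, in which all nodes of depth at most $L$ have degree $d$.

The graph is connected, has maximum degree $d$, and has $d^{O(L)}$ nodes.

**Theorem 4 (Lower bound for every detector).** *There are an absolute constant $c>0$ and, for each $L\ge400$, a constant $c_L>0$ with the following property. Let $d\ge64$ and $1\le B\le cd^{2\alpha}$. For a suitable $\lambda$:*

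- *In every $\mathcal G(\mathbf X)$, each test edge with $X_{ij}=1$ has $\mu$ at least $c_Ld^\alpha/\sqrt B$ times that of each test edge with $X_{ij}=0$.*
- *For every detector of load at most $B$ on these graphs, there is an $\mathbf X$ such that, with probability at least $0.99$, every threshold on its scores misclassifies at least $49\%$ of the test edges.*

*On that event, the detector has distortion at least $c_Ld^\alpha/\sqrt B$.*

The mechanism is as follows. Most walks between the ends of a test edge spend their time in a trap. If $X_{ij}=1$, a walk can leave from $u_{ij}$ and return directly to $v_{ij}$ along $\lambda$ routes. Otherwise there are at most $2\lambda^2$ round trips, and each must also cross the test edge, which costs a factor $1/d$. At even depth, parity forces a loop as well, which costs another $1/d$. The ratio between the two cases is of order at least $d^\alpha/\lambda$.

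The theorem places no restriction on the number of rounds or on local computation. A larger receptive field or more training cannot overcome it at the same load.

## 4 The over-squashed edges: how severe and how many

The value $\mu(u,v)$ can decay exponentially with $L$ until the walk feels the size of the graph. Estimates with a fixed additive error are therefore of little use. Two elementary inequalities make relative error attainable.

Put $t=\lfloor L/2\rfloor$ and

$$\sigma(u,v)=\sqrt{(\widetilde{\mathbf A}^{2t})_{uu}\,(\widetilde{\mathbf A}^{2(L-t)})_{vv}}. \tag{2}$$

**Lemma 5 (How severe).** *For every $L\ge1$ and every edge $uv$,*

$$\frac{\sigma(u,v)}{\max\{\delta_u,\delta_v\}^{\alpha}}\le\mu(u,v)\le\sigma(u,v).$$

**Lemma 6 (How many).** *Fix $L\ge1$ and a node $v$. The $i$-th smallest of the numbers $(\mathbf P^L)_{uv}$, $u\in\mathcal N(v)$, is at least $i/(\nu\delta_v^{\alpha-1})$. Consequently,*

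$$\sum_{u\in\mathcal N(v)}\frac1{(\mathbf P^L)_{uv}}\le\nu\,\delta_v^{\alpha-1}(1+\ln n).$$

Lemma 5 says that the decay with depth is carried by the return probabilities at the two endpoints. The remaining factor lies in a range independent of $L$. Lemma 6 says that the edges at a node cannot all be close to the worst case. The cost of sampling an event is inversely proportional to its probability, so this lemma bounds a total running time.

## 5 An optimal score from random probes

Draw independent uniform signs $\xi\in\{\pm1\}^{\mathcal V}$ and propagate them:

$$x=\widetilde{\mathbf A}^{t}\xi,\qquad y=\widetilde{\mathbf A}^{L-t}\xi.$$

Orient each edge arbitrarily and fix an integer $k\ge1$. For an edge $uv$, average each of $x_uy_v$, $x_u^2$ and $y_v^2$ over $512k$ independent probes. Take medians over $O(\log n)$ repetitions, and call the results $\widehat\mu,\widehat a,\widehat b$. Define

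$$S_k(u,v)=\widehat\mu+\frac43\sqrt{\widehat a\,\widehat b/k}. \tag{3}$$

**Theorem 7 (The lower bound is attained).** *On every graph and at every depth, with probability at least $1-1/n$, all edges satisfy*

$$\mu(u,v)\le S_k(u,v)\le\left(1+\frac{2\max\{\delta_u,\delta_v\}^{\alpha}}{\sqrt k}\right)\mu(u,v).$$

*The score can be computed, with this guarantee, by a detector with $O(L)$ rounds and load $O(kL\log^2(nLk))$. It takes $O(kLm\log n)$ arithmetic operations.*

For fixed $L\ge400$ and $B$ at least polylogarithmic, Theorems 4 and 7 show that the best worst-case distortion at load $B$ is

$$\widetilde\Theta\left(1+\frac{d}{\sqrt B}\right)\ \text{ for odd }L,\qquad \widetilde\Theta\left(1+\frac{d^2}{\sqrt B}\right)\ \text{ for even }L.$$

The guarantee also controls the missed over-squashing ratio of Chen et al. (2026). Given a curvature, let $c_q$ be the $q$-th percentile of its negative values. Let $J_q$ be the largest $\mu$ among edges of curvature at most $c_q$. Then $\mathsf{MOSR}_q$ is the fraction of edges with $\mu\le J_q$ whose curvature is nonnegative.

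**Corollary 8 (No missed edges).** *Let $\tau>0$ and $K=1+2\Delta^\alpha/\sqrt k$, and use $\log(S_k/\tau)$ in place of curvature. On the event of Theorem 7, $\mathsf{MOSR}_q=0$ whenever $c_q<-\log K$.*

## 6 Removing the degree dependence via bidirectional walks

Probes are expensive on edges that touch hubs. A sequential algorithm can treat these edges by random walks instead.

We state the result for any message passing network of width at most $p$ that is differentiable at the given input. Its normalized layer derivatives are

$$\mathbf T_l(a,b)=\frac1{\widetilde{\mathbf A}_{ab}}\,\frac{\partial\mathbf h_a^{(l)}}{\partial\mathbf h_b^{(l-1)}},\qquad b\in\mathcal B(a).$$

These $O(Lm)$ blocks are the input to the algorithm. Let $\Gamma$ be the largest Frobenius norm of a product $\mathbf T_L(a_L,b_L)\cdots\mathbf T_1(a_1,b_1)$, with one arbitrary block from each layer. By the chain rule,

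$$\mathbf J(u,v)=\sqrt{\delta_u/\delta_v}\sum_{\gamma}\mathbf P(\gamma)\,\mathbf T_L(\gamma_L,\gamma_{L-1})\cdots\mathbf T_1(\gamma_1,\gamma_0), \tag{4}$$

where $\gamma$ ranges over walks of length $L$ from $u$ to $v$ and $\mathbf P(\gamma)$ is the probability of $\gamma$. This gives the familiar sensitivity bound $\|\mathbf J(u,v)\|_F\le\Gamma\mu(u,v)$.

**Theorem 9 (Computing the gold standard).** *Let $L\ge1$ and $0<\varepsilon<1$. There is a randomized algorithm that, with probability at least $1-1/n$, returns matrices satisfying*

$$\|\widehat{\mathbf J}(u,v)-\mathbf J(u,v)\|_F\le\varepsilon\,\Gamma\mu(u,v)$$

*for all ordered pairs of adjacent nodes. On that event it uses $\widetilde O(L^2p^3\varepsilon^{-2}mW)$ arithmetic operations, where*

$$W=\begin{cases}\min\{\Delta^2,m^{2/5}\},&L\text{ odd},\\ \min\{\Delta^4,m^{1/2}\},&L\text{ even}.\end{cases}$$

*In particular, taking $p=1$ and $\mathbf T_l\equiv1$, it computes $\mu$ on every edge within a factor $1\pm\varepsilon$.*

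**Algorithm 1** Approximating all edge Jacobians

1. If $W=\Delta^{2\alpha}$, estimate all edges by probes and stop.
2. If $L$ is odd, use probes for the edges with $\max\{\delta_u,\delta_v\}\le m^{1/5}$.
3. Orient each remaining edge as $u\to v$ with $\delta_u\le\delta_v$.
4. From each head $v$, propagate backward, continuing only from entries of weight at least $1/W$.
5. For each remaining edge, complete the estimate by random walks from $u$. Choose their number adaptively.

Lemma 5 bounds the cost of steps 1–2, and Lemma 6 bounds the cost of step 5. The next theorem shows that replacing the Jacobian by a reliable surrogate cannot avoid the cost of triangle detection.

**Theorem 10 (Every reliable score detects triangles).** *Let $K\ge1$ be an integer. From a graph $\mathcal H$ with $m\ge2$ edges, one can construct a connected graph with $O(K^2m\log m)$ edges such that any score of distortion at most $K$ at depth $2$ determines whether $\mathcal H$ has a triangle. Construction and decoding take time nearly linear in the size of the new graph.*

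A nearly linear-time score of constant distortion would therefore give nearly linear-time triangle detection. A combinatorial algorithm with time $O(m^{3/2-\eta})$ for some $\eta>0$ would refute the combinatorial Boolean matrix multiplication conjecture (Vassilevska Williams & Williams, 2010). Here "combinatorial" has its customary informal meaning of avoiding fast matrix multiplication, as Algorithm 1 does.

## 7 Conclusion

An edge score can be necessary and sufficient for over-squashing, and we have determined its communication cost at large fixed depth. The cost is quadratic in the degree at odd depth and quartic at even depth. Sequentially, the ground truth can be approximated at any depth with the exponent of combinatorial triangle counting.

Several limits remain. The unconditional lower bound requires $L\ge400$, a constant we did not optimize. The sequential lower bound is conditional and concerns depth two, and we do not know whether $7/5$ is optimal. For general nonlinear networks, Theorem 9 measures error against the sensitivity bound, which can exceed the Jacobian itself.

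## 8 Reproducibility statement

This work is theoretical and reports no experiments. Appendix A specifies the estimators and proves every result.

## A Proofs & Derivations

### A.1 Proof of Theorem 4

**Lemma 11.** *There is a constant $C_L$ such that, in $\mathcal G(\mathbf X)$,*

$$X_{ij}=1\ \Longrightarrow\ \mu(u_{ij},v_{ij})\ge3^{-L}\lambda d^{-193},$$

$$X_{ij}=0\ \Longrightarrow\ \mu(u_{ij},v_{ij})\le C_L\lambda^2d^{-193-\alpha}.$$

*Proof.* Write $u=u_{ij}$ and $v=v_{ij}$. A walk of length $L$ from $u$ visits only nodes of degree $d$. Every such walk has probability $(d+1)^{-L}$, and $\mu(u,v)=(\mathbf P^L)_{uv}$.

There are $\lambda$ simple paths from $u$ to $x_i$ that pass through $\mathsf U_i$ and use exactly two links. Whenever $X_{i'j}=1$, there is one such path from $v$ to $y_{i'}$ through $\mathsf V_j$. Call these paths *routes*. Each has length

$$40+5+1+5+40+5=96.$$

**The case $X_{ij}=1$.** Follow a route from $u$ to $x_i$, take $L-192$ non-loop steps inside the trap ending at $y_i$, and follow the route to $v$. The placement of $x_i,y_i$ gives the correct parity, so there are $\lambda g^{L-193}$ such walks. Since $g/(d+1)\ge1/3$ and $d/(d+1)\ge1/3$, the lower bound follows.

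**The case $X_{ij}=0$.** Conditional on the past, a step reaches any prescribed node with probability at most $1/d$. The same bound holds for taking a loop. Also, there are at most $2^L$ ways to choose a set of times. We cover the walks from $u$ to $v$ by three classes.

*(a) Walks using no trap edge.* Deleting all trap edges and one middle edge of each link leaves a forest. The deleted link edges form a matching. A forest of maximum degree $d$ has adjacency norm at most $2\sqrt d$, while the matching and the loops each have norm $1$. This class therefore has probability at most

$$\left(\frac{2\sqrt d+2}{d+1}\right)^L\le3^Ld^{-200}.$$

*(b) Walks with at least five link crossings.* A crossing is a passage from one end of a link to the other through its interior. Its entering step determines $39$ further nodes that must be reached in order. Fixing the times of the five entering steps and of these later arrivals bounds the probability by $2^Ld^{-195}$.

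*(c) Walks using a trap edge and at most four crossings.* Since $\mathsf V_j$ is not linked to $\mathsf C_i$, the sequence of pieces must be

$$\mathsf Q_{ij},\mathsf U_i,\mathsf C_i,\mathsf U_i,\mathsf Q_{ij}\qquad\text{or}\qquad\mathsf Q_{ij},\mathsf V_j,\mathsf C_{i'},\mathsf V_j,\mathsf Q_{ij}.$$

An excursion into a pendant tree, or into a link without crossing it, returns to its starting node. The walk must therefore follow the unique path through each fan that it traverses.

In the first case, choose the outgoing and returning routes in $\lambda^2$ ways. The walk makes the following non-loop arrivals in order:

- the $96$ nodes after $u$ on the outgoing route;
- $x_i$ again, after leaving it along a trap edge;
- the $96$ nodes after $x_i$ on the returning route;
- $v$.

In the second case, choose $i'$ in at most $s=\lambda^2$ ways. The arrivals are $v$, the $96$ outgoing nodes, $y_{i'}$ again, and the $96$ returning nodes. Both cases prescribe $194$ arrivals. Their total probability is at most $2\lambda^22^Ld^{-194}$.

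Suppose now that $L$ is even. Without the test edges, $\mathcal G(\mathbf X)$ is bipartite with all test endpoints in the same class. Indeed, color the routes by the parity of position. This extends to the fans, traps and pendant trees because $x_i,y_i$ lie on the same side of their trap.

A walk in class (c) uses its own test edge an odd number of times and uses no other test edge. Its other non-loop steps are even in number, since $u$ and $v$ have the same color. It must therefore take a loop. Choosing the time of that loop improves the bound to $2L\lambda^22^Ld^{-195}$.

Adding the three classes proves the upper bound. □

We now prove the theorem. Let $C_0$ be a large absolute constant, and take $c=1/C_0$ and $\lambda=\lceil\sqrt{C_0B}\rceil$. Then $\lambda\le d^\alpha$, and Lemma 11 gives the first assertion.

For the second, consider the $2s$ edges joining the roots within the pieces $\mathsf U_i$ and $\mathsf V_j$. They form a cut. The side containing the test edges does not depend on $\mathbf X$, and we give its nodes fixed identifiers.

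Fix the detector's random bits. The test scores are determined by $n$ and by the at most $2sB$ bits that cross the cut. The value of $n$ depends only on the number of ones in $\mathbf X$. Each score vector gives at most $s^2+1$ threshold classifications. As $\mathbf X$ varies, at most $(s^2+1)^22^{2sB}$ classifications can therefore arise.

Choose $\mathbf X$ uniformly. By Hoeffding's inequality, a fixed classification agrees with it on more than $51\%$ of the entries with probability at most $e^{-s^2/5000}$. Since $s\ge C_0B$,

$$(s^2+1)^2\,2^{2sB}e^{-s^2/5000}\le0.01$$

for large enough $C_0$. Averaging over the detector's random bits gives a fixed $\mathbf X$ with the asserted property.

When no threshold classifies perfectly, some test edge with $X_{ij}=1$ has score at most that of a test edge with $X_{ij}=0$. The distortion bound follows. □

### A.2 Proof of Lemma 5

The upper bound is Cauchy–Schwarz applied to $\mu(u,v)=\langle\widetilde{\mathbf A}^te_u,\widetilde{\mathbf A}^{L-t}e_v\rangle$.

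For the lower bound, keep only walks that move from $u$ to $v$ in their first $\alpha$ steps, or only those that do so in their last $\alpha$ steps. This gives

$$\mu(u,v)\ge(\widetilde{\mathbf A}^{\alpha})_{uv}\max\{(\widetilde{\mathbf A}^{L-\alpha})_{uu},(\widetilde{\mathbf A}^{L-\alpha})_{vv}\}.$$

The integer $L-\alpha$ is even and is at most both $2t$ and $2(L-t)$. By the spectral theorem, $(\widetilde{\mathbf A}^{2j})_{ww}$ is nonincreasing in $j$. Hence the maximum is at least $\sigma(u,v)$.

Finally, $(\widetilde{\mathbf A}^{\alpha})_{uv}\ge\max\{\delta_u,\delta_v\}^{-\alpha}$, using the edge $uv$ and, if $\alpha=2$, one loop. □

### A.3 Proof of Lemma 6

First let $L=2t+1$. For $I\subseteq\mathcal N(v)$, put $f=\sum_{u\in I}e_u/\sqrt{\delta_u}$. Conditioning on the last step and discarding nonnegative terms,

$$\sum_{u\in I}(\mathbf P^L)_{uv}
=\sum_{u\in I}\sum_{w\in\mathcal B(v)}\frac{(\widetilde{\mathbf A}^{2t})_{uw}}{\sqrt{\delta_u\delta_w}}
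\ge\|\widetilde{\mathbf A}^{t}f\|^2
\ge\langle f,\varphi\rangle^2
=\frac{|I|^2}{\nu}.$$

Let $I$ index the $i$ smallest values. The largest of them is at least their average, which is at least $i/\nu$.

For even $L$, ending with a loop gives $(\mathbf P^L)_{uv}\ge(\mathbf P^{L-1})_{uv}/\delta_v$, and the odd case applies. Summing reciprocals proves the last assertion. □

### A.4 Proofs of Theorem 7 and Corollary 8

For vectors $f,f'$, we have

$$\langle f,\xi\rangle\langle f',\xi\rangle-\langle f,f'\rangle=\sum_{w<w'}\xi_w\xi_{w'}(f_wf'_{w'}+f_{w'}f'_w). \tag{5}$$

The products $\xi_w\xi_{w'}$ are centered and orthonormal. Thus (5) has mean zero and variance at most $2\|f\|^2\|f'\|^2$.

Put $a=(\widetilde{\mathbf A}^{2t})_{uu}$ and $b=(\widetilde{\mathbf A}^{2(L-t)})_{vv}$. The variables $x_uy_v,x_u^2,y_v^2$ have means $\mu,a,b$ and variances at most $2\sigma^2,2a^2,2b^2$. By Chebyshev's inequality, their averages over $512k$ probes have errors at most

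$$\frac{\sigma}{8\sqrt k},\qquad\frac a{8\sqrt k},\qquad\frac b{8\sqrt k},$$

each with probability at least $3/4$. Medians over $O(\log n)$ repetitions satisfy these bounds on all edges with probability at least $1-1/n$.

To obtain finite messages, round every coordinate after each step to a multiple of $\eta=1/(24Ln^3k)$. Since $\widetilde{\mathbf A}$ is a contraction, the exact vectors have norm at most $\sqrt n$, and the accumulated error has norm at most $L\sqrt n\,\eta$. Each product changes by at most $3Ln\eta\le1/(8n^2\sqrt k)$. Projection onto $\varphi$ gives $a,b,\sigma\ge1/\nu\ge n^{-2}$, so rounding at most doubles the error bounds.

It follows that

$$|\widehat\mu-\mu|\le\frac{\sigma}{4\sqrt k},\qquad \sigma\le\frac43\sqrt{\widehat a\,\widehat b}\le\frac53\sigma.$$

Hence $\mu\le S_k\le\mu+2\sigma/\sqrt k$, and Lemma 5 gives the claimed inequality.

The nodes exchange degrees, propagate all $O(k\log n)$ probes in parallel, and exchange the final values. Each value takes $O(\log(nLk))$ bits. This proves the bounds on rounds, load and time. □

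For Corollary 8, an edge with $\log(S_k/\tau)\le c_q$ has $\mu\le S_k<\tau/K$. Thus $J_q<\tau/K$. An edge with $\log(S_k/\tau)\ge0$ has $\mu\ge S_k/K\ge\tau/K>J_q$, so no edge is missed. □

### A.5 Proof of Theorem 9

We count matrix operations, each of which costs $O(p^3)$.

We use the following standard amplification (Nemirovski & Yudin, 1983). Suppose independent estimates are each within $\rho$ of their target with probability at least $3/4$. Among $O(\log n)$ of them, more than half are within $\rho$, except with probability $n^{-6}$. Select the estimate at the center of the smallest ball containing more than half of the estimates. That ball has radius at most $2\rho$ and contains a good estimate, so its center is within $3\rho$ of the target.

**Probes.** For independent signs $\xi_w$, define

$$\mathbf F(u)=\sum_w\xi_w\frac{\partial\mathbf h_w^{(t)}}{\partial\mathbf h_u^{(0)}},\qquad
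\mathbf G(v)=\sum_w\xi_w\frac{\partial\mathbf h_v^{(L)}}{\partial\mathbf h_w^{(t)}}.$$

One backward sweep and one forward sweep from layer $t$ compute these matrices for all nodes in $O(Lm)$ operations. By the chain rule, $\mathbb E[\mathbf G(v)\mathbf F(u)]=\mathbf J(u,v)$.

Write $\mathbf F_w,\mathbf G_w$ for the derivative blocks in the two sums. The definition of $\Gamma$ gives

$$\|\mathbf G_w\mathbf F_{w'}\|_F\le\Gamma\,(\widetilde{\mathbf A}^{L-t})_{wv}(\widetilde{\mathbf A}^{t})_{uw'}.$$

Expanding as in (5),

$$\mathbb E\|\mathbf G(v)\mathbf F(u)-\mathbf J(u,v)\|_F^2\le2\sum_{w\ne w'}\|\mathbf G_w\mathbf F_{w'}\|_F^2\le2\Gamma^2\sigma(u,v)^2.$$

By Lemma 5, averaging $O(D^{2\alpha}/\varepsilon^2)$ probes and amplifying gives the required accuracy on all edges with $\max\{\delta_u,\delta_v\}\le D$. The cost is

$$\widetilde O(LmD^{2\alpha}/\varepsilon^2). \tag{6}$$

**Backward passes.** Fix $r\in(0,1]$ and a target $v$. Set $a_L(w)=\mathbf 1_{w=v}$ and $\mathbf R_L(w)=\mathbf 1_{w=v}\mathbf I$. Call $(l,w)$ *heavy* if $l\ge1$ and $a_l(w)\ge r$, and *light* otherwise. For $l=L-1,\dots,0$, define

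$$a_l(w)=\frac1{\delta_w}\sum_{w'}a_{l+1}(w'),\qquad
\mathbf R_l(w)=\frac1{\delta_w}\sum_{w'}\mathbf R_{l+1}(w')\mathbf T_{l+1}(w',w),$$

where both sums run over $w'\in\mathcal B(w)$ with $(l+1,w')$ heavy. Store only the entries with $a_l(w)>0$, in a search tree.

By induction, $a_l(w)$ is the total probability of walks $w=\gamma_l,\dots,\gamma_L=v$ for which $(j,\gamma_j)$ is heavy for all $j>l$. The matrix $\mathbf R_l(w)$ is the corresponding weighted sum of block products.

In particular, $a_l(w)\le(\mathbf P^{L-l})_{wv}$. The right side sums to one over $v$, so a given pair $(l,w)$ is heavy for at most $1/r$ targets. Processing it costs $O(\delta_w)$ each time. The backward passes for all targets therefore cost

$$\widetilde O(L\nu/r). \tag{7}$$

**Forward walks.** For a neighbor $u$ of $v$, sample a walk $\gamma_0=u,\gamma_1,\dots,\gamma_{L-1}$ and put

$$z=\sum_{\substack{0\le l<L\\(l,\gamma_l)\text{ light}}}a_l(\gamma_l),$$

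$$\mathbf Z=\sum_{\substack{0\le l<L\\(l,\gamma_l)\text{ light}}}\mathbf R_l(\gamma_l)\,\mathbf T_l(\gamma_l,\gamma_{l-1})\cdots\mathbf T_1(\gamma_1,\gamma_0).$$

One sample costs $\widetilde O(L)$ operations.

Every walk of length $L$ from $u$ to $v$ has a unique last light index, because $(0,u)$ is light and $(L,v)$ is heavy. Splitting (4) at that index gives

$$\mathbb Ez=\pi:=(\mathbf P^L)_{uv},\qquad\mathbb E\mathbf Z=\sqrt{\delta_v/\delta_u}\,\mathbf J(u,v).$$

The number $\beta=a_0(u)+Lr$ is known to the algorithm. We have $0\le z\le\beta$, $\ \pi\le\beta\le\pi+Lr$, and $\|\mathbf Z\|_F\le\Gamma z$. Hence

$$\mathbb E\|\mathbf Z\|_F^2\le\Gamma^2\beta\pi. \tag{8}$$

**The number of walks.** Let $\Lambda=C\log(nL)$ with $C$ large. For $N=1,2,4,\dots$, draw $N$ fresh copies of $z$, and stop when their sum is at least $\Lambda\beta$. Chernoff bounds show that:

- a stage with $N\pi\le\Lambda\beta/2$ stops with probability at most $e^{-\Lambda/6}$;
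- a stage with $N\pi\ge2\Lambda\beta$ fails to stop with probability at most $e^{-\Lambda/4}$.

Lemma 6 gives $\pi\ge\nu^{-2}$, so only $O(\log(nL))$ stages are relevant. Except with probability $n^{-6}$, the final $N$ satisfies

$$\frac{\Lambda\beta}{2\pi}<N\le\frac{4\Lambda\beta}{\pi}.$$

By (8) and Markov's inequality, an average of $O(N/\varepsilon^2)$ fresh copies of $\mathbf Z$ has error at most $\varepsilon\Gamma\pi/3$ with probability at least $3/4$. Amplify and multiply by $\sqrt{\delta_u/\delta_v}$. By (1), the resulting error is at most $\varepsilon\Gamma\mu(u,v)$.

To estimate $\mathbf J(v,u)$ at the same cost, apply this procedure to the blocks $\mathbf T'_l(a,b)=\mathbf T_{L+1-l}(b,a)^\top$. They have the same $\Gamma$, and their sum (4) equals $\mathbf J(v,u)^\top$.

**Total cost.** For a set $\mathcal F$ of oriented edges, put

$$\Sigma=\sum_{(u\to v)\in\mathcal F}\frac1{(\mathbf P^L)_{uv}}.$$

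Using (7) and $\beta/\pi\le1+Lr/\pi$, the backward passes and forward walks for $\mathcal F$ cost

$$\widetilde O\left(\frac{Lm}{r}+\frac{Lm+L^2r\Sigma}{\varepsilon^2}\right). \tag{9}$$

If $W=\Delta^{2\alpha}$, use (6) with $D=\Delta$. Otherwise there are two cases.

- **Even $L$.** Let $\mathcal F$ contain all edges. Lemma 6 gives $\Sigma\le\nu^2(1+\ln n)=\widetilde O(m^2)$. Taking $r=m^{-1/2}$ in (9) gives $\widetilde O(L^2\varepsilon^{-2}m^{3/2})$.
- **Odd $L$.** Use (6) with $D=m^{1/5}$. Orient each remaining edge toward an endpoint with $\delta_v>D$. There are at most $\nu/D$ such nodes, so Lemma 6 gives $\Sigma=\widetilde O(m^{9/5})$. With $r=m^{-2/5}$, both (6) and (9) are $\widetilde O(L^2\varepsilon^{-2}m^{7/5})$.

A union bound over the ordered edges completes the proof. □

### A.6 Proof of Theorem 10

At depth two, every edge satisfies

$$\mu(u,v)=\frac{\delta_u^{-1}+\delta_v^{-1}}{\sqrt{\delta_u\delta_v}}\bigl(1+\theta(u,v)\bigr),\qquad
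\theta(u,v)=\frac{\sum_{w\in\mathcal N(u)\cap\mathcal N(v)}\delta_w^{-1}}{\delta_u^{-1}+\delta_v^{-1}}.$$

Remove the isolated nodes of $\mathcal H$, and write $c_x$ for the degree of $x$. Make three copies $x^1,x^2,x^3$ of each node. Join $x^i$ to $y^j$ whenever $xy$ is an edge of $\mathcal H$ and $i\ne j$. Then $\delta_{x^3}=2c_x+1\le3c_x$. Attach leaves to $x^1$ and $x^2$ until their $\delta$-values equal the power of two in $[30K^2c_x,60K^2c_x)$.

For each pair $(a,b)$ of powers that occur, add a separate reference edge $e_{ab}$. Its endpoints have $\delta$-values $a$ and $b$. They have exactly one common neighbor, whose $\delta$-value is $\lfloor\min\{a,b\}/(2K)\rfloor$. Realize these degrees by attaching leaves. Then

$$K\le\theta(e_{ab})\le4K.$$

Connect the components by bridges between leaves. This does not change $\mu$ on any reference edge or any edge $x^1y^2$. There are $O(\log m)$ powers, with sum $O(K^2m)$, so the graph has $O(K^2m\log m)$ edges.

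Let $S$ have distortion at most $K$. Compare each edge $e=x^1y^2$ with the reference edge $e_{ab}$ having the same endpoint degrees.

If $\mathcal H$ is triangle-free, then $\theta(e)=0$ and $\mu(e_{ab})>K\mu(e)$. Thus $S(e)<S(e_{ab})$ for every such $e$.

If $\mathcal H$ has a triangle $xyz$, label it so that $c_z$ is smallest. Then

$$\theta(x^1y^2)\ge\frac{1/(3c_z)}{2/(30K^2c_z)}=5K^2.$$

Since $1+5K^2>K(1+4K)$, this edge has $\mu(e)>K\mu(e_{ab})$, and hence $S(e)>S(e_{ab})$. These comparisons decide whether $\mathcal H$ has a triangle. □

## B Related Work

The closest work is Chen et al. (2026), from which we take the edge Jacobian as ground truth, the question of necessity, and the goal of scoring all edges quickly. Their counterexample concerns specific curvatures, whereas Theorem 4 concerns all detectors of a given load. Topping et al. (2022), Di Giovanni et al. (2023) and Black et al. (2023) relate sensitivity to curvature, commute time and effective resistance. DasGupta et al. (2022) and Micaletto & Nigrelli (2026) study the cost of computing or bounding curvature itself.

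Our estimators adapt known ideas. Random sign probes go back to Hutchinson (1989) and Alon et al. (1999). Spielman & Srivastava (2011) use random projections to approximate all effective resistances, and Martens et al. (2012) inject noise at the internal nodes of a computation graph. Lemma 5 is a Harnack-type inequality, proved by the usual comparison of paths.

The backward pass with forward sampling is a matrix-valued version of the estimator of Banerjee & Lofgren (2015), and the adaptive sample size follows the idea of Dagum et al. (2000). The estimator of Banerjee & Lofgren gives relative error above a prescribed probability threshold. So do the recent single-pair PageRank algorithms of G. Cui et al. (2026). Using the worst-case threshold on every edge would give time $\widetilde O(m^{3/2}\sqrt\Delta)$ at fixed even depth and $\widetilde O(m^{3/2})$ at fixed odd depth. Lemma 6 removes the degree factor from the first bound, and its combination with probes lowers the second exponent to $7/5$.

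Counting bits across a cut is standard in distributed computing (Frischknecht et al., 2012), and Loukas (2020) applied such arguments to GNNs. The contribution of Theorem 4 is a construction that meets the upper bound for both parities and across the whole range of loads. The $O(m^{3/2})$ triangle algorithm is due to Itai & Rodeh (1978). The recent combinatorial bound $n^3/2^{\Omega(\sqrt{\log n})}$ of P. Cui et al. (2026) is consistent with the conjecture used in Section 6.
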